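# Sensitivity and model complexity of Gaussian kernel networks on the Boolean cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers computed by shallow networks with $n$ Gaussian kernel units, centered at vertices of the $d$-dimensional Boolean cube, are studied in terms of their sensitivity. For every width and every choice of centers, their noise sensitivity at rate $\varepsilon$ is shown to be at most $\sqrt\varepsilon$ times a polynomial in $\log(nd)$ and in the number of significant bits needed to evaluate the network. For arbitrary real output weights, a bound $(\sqrt\varepsilon+1/\sqrt r)\,\mathrm{polylog}(nd)$ is proved, where $r$ is the least Hamming distance between centers. Thus every function with average sensitivity at least $d^{1/2+\gamma}$, $\gamma>0$, requires $\exp(d^{\Omega(\gamma)})$ units if the precision is moderate or the centers are well separated. Noise-sensitive functions cannot even be weakly approximated by small networks of these kinds. This establishes for such networks the "curse of highly variable functions" suggested by Bengio, Delalleau and Le Roux.

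**Keywords:** Shallow networks; Model complexity; Highly varying functions; Gaussian kernel units; Noise sensitivity

## 1. Introduction

Gaussian kernel machines are shallow networks whose hidden units have a common width and are centered at data points. On a finite domain they can compute any classifier, so the question of interest is how many units they need.

Bengio et al. [1] argued that this number must be large whenever the classifier has many variations. On the Boolean cube they proved this for the $d$-dimensional parity, whose exact computation requires at least $2^{d-1}$ units. Their theorem does not cover general highly varying functions, nor networks that misclassify one percent of the inputs.

Kůrková and Sanguineti [2] formalized the amount of variation by a norm tailored to the dictionary of units. They derived exponential lower bounds on it for Gaussian units and for perceptrons; explicit examples for perceptrons were added in [3]. A large norm forces many units or large output weights, but does not say which. For narrow Gaussians, the norm of every $\{-1,1\}$-valued function is exponential [2, Theorem 4.2], although the majority function is the sign of a network with two units.

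Other known limitations of kernel machines concern functions of bounded norm [4], or regression with random centers [5,6]. Classification without a norm constraint is harder to analyze, because the sign of a function depends on its arbitrarily small values. Kamath et al. [7] observed that extending their general lower-bound technique to the classification error would resolve a long-standing problem in circuit complexity.

Here we measure variation by the average sensitivity and the noise sensitivity, which do not depend on the type of units. We prove that Gaussian kernel networks are nearly as stable as a single perceptron. Up to powers of $\ln d$, a network with $n$ units of any common width has noise sensitivity at most

- $h^3\sqrt\varepsilon$ for **arbitrary centers**, where $h\ge\ln(3nd)$ bounds the number of significant bits lost in summing the outputs of the units (Theorem 4.3);
- $k^3\sqrt\varepsilon+k^4/\sqrt r$ for **arbitrary real weights**, where $k=\ln(3nd)$ and $r$ is the least distance between centers (Theorem 5.2).

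Both bounds are worst-case: the centers, the width and the weights may be chosen with full knowledge of the target. The second is nontrivial already for polylogarithmic $r$. They imply exponential lower bounds for all functions whose average sensitivity exceeds $\sqrt d$ by a power of $d$, and the threshold $\sqrt d$ is optimal. We know of no earlier sensitivity bound for these networks that is polylogarithmic in $n$.

Wide Gaussians can simulate polynomial threshold functions, and narrow ones simulate nearest-neighbor rules. One network can behave in both ways at different distance scales. We show that on most small subcubes the network is close to a positive function times a polynomial of low degree. We then apply the recent solution [8] of the asymptotic Gotsman–Linial conjecture [9] (see [10] for earlier progress). We use it once to control the sign of the polynomial, and again to show that separated units rarely cancel each other.

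Section 2 fixes notation. Section 3 estimates the probability of ties between distant units. Sections 4 and 5 treat arbitrary centers and arbitrary weights, respectively. Section 6 derives lower bounds on model complexity, and Section 7 discusses what remains open.

## 2. Preliminaries

Let $d\ge3$ and let $X:=\{-1,1\}^d$ carry the uniform distribution. Passing to $\{0,1\}^d$ only rescales the width. We put $\operatorname{sgn}(0):=1$. The letters $C,c,C_0,C_1,\dots$ denote positive absolute constants.

A *Gaussian kernel network* with $n\ge1$ units is a function
$$F(x)=b+\sum_{i=1}^n w_i e^{-a\|x-u_i\|^2},$$
where $a>0$, $b,w_i\in\mathbb R$, and the centers $u_i\in X$ are distinct. With $t:=2a$, on $X$ it takes the form
$$F(x)=\sum_{u\in U}c_u e^{t\,u\cdot x},\qquad U\subset X\cup\{0\},\quad c_u\ne0,\tag{1}$$
where $u=0$ represents the bias. We assume that $U$ is nonempty and set
$$\ell_u(x):=\ln|c_u|+t\,u\cdot x,\qquad M(x):=\max_{u\in U}\ell_u(x),\qquad k:=\ln(3nd).$$
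Thus $k>2$, $\operatorname{card}U\le e^k$, and $e^{-k}\le1/d$.

By $\operatorname{dist}(u,v)$ we denote the number of coordinates in which $u$ and $v$ differ. In particular, $\operatorname{dist}(0,u)=d$ for $u\in X$. For $1\le r\le d$, the network is *$r$-separated* if distinct elements of $U$ have distance at least $r$.

The *condition number* of the sum (1) at $x$ is
$$\kappa_F(x):=\frac{\sum_{u\in U}e^{\ell_u(x)}}{|F(x)|}\in[1,\infty].$$
If $\kappa_F(x)>2^B$, relative errors of size $2^{-B}$ in the terms can reverse the sign of $F(x)$. A bound on $\kappa_F$ does not restrict the sizes of the weights.

The *average sensitivity* $\mathrm I(f)$ of $f:X\to\{-1,1\}$ is the expected number of coordinates whose flip changes $f(x)$. Its *noise sensitivity* is
$$\mathrm{NS}_\varepsilon(f):=\Pr(f(x)\ne f(y)),$$
where $y$ is obtained from $x$ by resampling each coordinate independently with probability $\varepsilon$. It is nondecreasing in $\varepsilon$ (see [11]). For $\varepsilon=1/d$, a given coordinate is the only one that changes with probability at least $1/(4d)$. Hence
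$$\mathrm I(f)\le4d\,\mathrm{NS}_{1/d}(f).\tag{2}$$

Apart from standard tail bounds, we rely on one external theorem.

**Theorem 2.1** ([8]). *If $q$ is a real polynomial of degree at most $D$ on $\{-1,1\}^N$, then $\mathrm I(\operatorname{sgn}q)\le8D\sqrt N$.*

By the reduction of Peres [12], applied to polynomials in [13], it follows that
$$\mathrm{NS}_\varepsilon(\operatorname{sgn}q)\le8D\sqrt\varepsilon.\tag{3}$$
Indeed, distribute the coordinates of a random point randomly among $N:=\lfloor2/\varepsilon\rfloor\ge1/\varepsilon$ groups, and multiply each group by a new sign variable. Flipping one random variable flips each coordinate independently with probability $1/N\in[\varepsilon/2,1/2]$. By Theorem 2.1, this changes the sign with probability at most $8D/\sqrt N$.

We also use the following consequence of Taylor's formula.

**(T)** If $|y|\le Y$, $L\ge1$ and $D\ge C(Y+L)$, then the Taylor polynomial of $e^y$ of degree $D$ has error at most $e^{-L}$.

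## 3. Ties among kernel units

This section shows that two distant centers are rarely both close to dominating the sum (1). We first consider centers drawn from a Gibbs distribution. The summation by parts below is related to arguments for intersections of half-spaces [14] and for maxima of Gaussian vectors [15]. We localize it by sampling coordinates, as in [16].

**Lemma 3.1.** *Let $\beta\in(0,1]$, let $\gamma_u$ be real numbers, and let $\nu_x$ be the distribution on $U$ proportional to $\exp(\gamma_u+\beta\,u\cdot x)$. Choose $x\in X$ uniformly, and then $u,v$ independently from $\nu_x$. Then*

(i) $\mathbb E\operatorname{dist}(u,v)\le C\sqrt{dk}/\beta$;

(ii) $\mathbb E\min\{\operatorname{dist}(u,v),R\}\le Ck\sqrt R/\beta$ *for every $R>0$.*

**Proof.** Call a map $\pi:U\to\{-1,0,1\}^d$ admissible if $|\pi(u)_j-\pi(v)_j|\le|u_j-v_j|$ whenever $u_j\ne v_j$. For such a map put
$$\rho:=\max_u\operatorname{dist}(u,\pi(u)),\qquad V(x):=\sum_u\nu_x(u)\,(u-\pi(u))\quad(x\in\mathbb R^d).$$
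Differentiation gives
$$\partial_jV_j(x)=\frac\beta2\sum_{u,v}\nu_x(u)\nu_x(v)\,(u_j-v_j)\big(u_j-v_j-\pi(u)_j+\pi(v)_j\big).$$
Every summand is nonnegative. If $u_j\ne v_j$ and $\pi(u)=\pi(v)$, the summand is at least $\nu_x(u)\nu_x(v)$.

Moving $x_j$ within $[-1,1]$ changes each $\nu_x(u)$ by a factor of at most $e^4$. Therefore
$$\mathbb E[x\cdot V(x)]=\frac12\sum_j\mathbb E\int_{-1}^1\partial_jV_j\,dx_j\ \ge\ \frac{\beta e^{-8}}2\,\mathbb E\big[\operatorname{dist}(u,v)\mathbf 1_{\pi(u)=\pi(v)}\big].$$
On the other hand, $\|u-\pi(u)\|^2\le4\rho$. The standard bound on a maximum of sub-Gaussian variables gives
$$\mathbb E[x\cdot V(x)]\le\mathbb E\max_u x\cdot(u-\pi(u))\le\sqrt{8\rho k}.$$
Thus
$$\mathbb E\big[\operatorname{dist}(u,v)\mathbf 1_{\pi(u)=\pi(v)}\big]\le C\sqrt{\rho k}/\beta.\tag{4}$$
The choice $\pi\equiv0$ proves (i).

Now let $1\le R<d$. Select each coordinate independently with probability $1/(2R)$. For $u\in U\cap X$, let $\pi(u)$ be the first element of $U\cap X$, in a fixed order, that agrees with $u$ on the selected coordinates. Put $\pi(0):=0$. This map is admissible.

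A pair at distance at most $R$ has a common image with probability at least $1/2$. Moreover, $\Pr(\rho>6kR)\le e^{2k}e^{-3k}\le1/4$. Averaging (4) over the selections with $\rho\le6kR$, we obtain
$$\mathbb E\big[\operatorname{dist}(u,v)\mathbf 1_{\operatorname{dist}(u,v)\le R}\big]\le Ck\sqrt R/\beta.$$
By (i), this holds also for $R\ge d$. Consequently,
$$R\,\Pr\big(2^{i-1}R<\operatorname{dist}(u,v)\le2^iR\big)\le C2^{-i/2}k\sqrt R/\beta .$$
Summing over $i\ge1$ proves (ii) for $R\ge1$. For $R<1$ it is trivial. □

**Proposition 3.2.** *For all $\Delta\ge0$ and $R\ge1$, the probability that there exist $u,v\in U$ with*
$$\operatorname{dist}(u,v)\ge R\quad\text{and}\quad\ell_u(x),\ell_v(x)\ge M(x)-\Delta$$
*is at most $Ck^{3/2}(\Delta/t+k)/\sqrt R$.*

**Proof.** Denote the event by $E$. We use a random Fourier feature [17],
$$\psi(u):=\cos(g\cdot u/\sqrt R+\vartheta),$$
where $g$ is a standard Gaussian vector and $\vartheta$ is uniform on $[0,2\pi]$. If $\operatorname{dist}(u,v)\ge R$, then
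$$\mathbb E(\psi(u)-\psi(v))^2=1-e^{-\|u-v\|^2/(2R)}>0.39.$$
As $|\psi|\le1$, it follows that $|\psi(u)-\psi(v)|\ge1/2$ with probability at least $1/30$.

Except with probability $2e^{-4k}<1/60$, all pairs in $U$ satisfy $|g\cdot(u-v)|^2\le12k\|u-v\|^2$, and hence
$$(\psi(u)-\psi(v))^2\le\frac{48k}R\min\{\operatorname{dist}(u,v),R/k\}.\tag{5}$$
By averaging, we can fix $\psi$ satisfying (5) for which the following event $E'$ has probability at least $\Pr(E)/60$: some $u,v$ with $\ell_u(x),\ell_v(x)\ge M(x)-\Delta$ satisfy $\psi(u)-\psi(v)\ge1/2$.

Consider the convex function
$$\Phi_x(\tau):=\ln\sum_u\exp\big(\ell_u(x)/t+\tau\psi(u)\big).$$
Its second derivative is the variance of $\psi$ under a distribution of the form in Lemma 3.1, with $\beta=1$. By (5) and Lemma 3.1(ii), $\mathbb E\,\Phi_x''(\tau)\le Ck^{3/2}/\sqrt R$ for every $\tau$. Hence, for $T:=8(\Delta/t+k)$,
$$\mathbb E\big[\Phi_x(T)+\Phi_x(-T)-2\Phi_x(0)\big]\le CT^2k^{3/2}/\sqrt R.$$
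The expression in brackets is nonnegative. Since $\Phi_x(0)\le M(x)/t+k$, on $E'$ it is at least $T/2-2\Delta/t-2k=T/4$. Markov's inequality completes the proof. □

## 4. Networks with arbitrary centers

In this section we approximate a network by polynomials on random subcubes and derive the first sensitivity bound.

Put $\omega:=\min\{t,d^{-3}\}$, so that $\omega\le1/27$, and let $h\ge k$. An *$(h,D)$-model* of $F$ on a subcube $Q$ is a pair $(u,q)$, with $u\in U$ and $q$ a polynomial of degree at most $D$ on $Q$, such that
$$\big|F(x)e^{-\ell_u(x)}-q(x)\big|\le\omega^h\tag{6}$$
for all but a fraction $e^{-h}$ of the points $x\in Q$. We call $Q$ *regular* if it has such a model with $D=D_h:=\lceil C_0h\ln^2d\rceil$, where $C_0$ is sufficiently large.

**Proposition 4.1.** *Let $\delta\in[1/d,1]$. Leave each coordinate free independently with probability $\delta$, and fix the others uniformly at random. The resulting subcube fails to be regular with probability at most $Ch^2\sqrt\delta\ln d$.*

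**Proof.** Suppose first that $t<d^{-3}$, so $\omega=t$. Choose $u$ maximizing $|c_u|$. Then
$$F(x)e^{-\ell_u(x)}=\sum_v\frac{c_v}{|c_u|}e^{t(v-u)\cdot x},\tag{7}$$
and the exponents are at most $2td\le t^{1/3}$ in absolute value. Taylor polynomials of degree $D\ge6h$ give total error at most $e^ht^{D/3}\le t^h$. So every subcube is regular.

Now let $t\ge d^{-3}$. Put $L:=3h\ln d+h$, so that $e^{-L}\operatorname{card}U\le\omega^h$. Generate the subcube $Q$ from its set $J$ of free coordinates and an independent uniform point $z\in X$ through which it passes.

For $v,w\in U$, let $N(v,w)$ be the number of $j\in J$ with $v_j\ne w_j$. Call $x\in Q$ *typical* if
$$\Big|\sum_{j\in J}(v_j-w_j)x_j\Big|\le6\sqrt{hN(v,w)}\quad\text{for all }v,w\in U.$$
By Hoeffding's inequality, all but a fraction $e^{-h}$ of $Q$ is typical. Set
$$R_0:=\frac{(L/t+h)^2}{\delta h}\ge\frac h\delta,$$
and consider three conditions.

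(a) $N(v,w)\le2\delta\operatorname{dist}(v,w)+3h$ for all $v,w\in U$.

(b) The point $z$ is typical.

(c) For each $R=2^iR_0\le d$, $i\ge0$, the event of Proposition 3.2 with $\Delta=40t\sqrt{\delta Rh}$ does not occur at $z$.

Condition (a) fails with probability at most $e^{-h}$, because $\mathbb Ee^{N(v,w)}\le e^{2\delta\operatorname{dist}(v,w)}$. Condition (b) fails with probability at most $e^{-h}$ as well. Since $k\le h\le\sqrt{\delta Rh}$, Proposition 3.2 bounds the failure probability in (c) by $Ck^{3/2}\sqrt{\delta h}$ for each of at most $1+\log_2d$ values of $R$. As $e^{-h}\le\sqrt\delta$, it remains to show that (a)–(c) imply regularity.

Choose $u$ with $\ell_u(z)=M(z)$, and let $x\in Q$ be typical. By (a) and (b),
$$|(v-u)\cdot(x-z)|\le27\sqrt{\delta Rh}\qquad\text{if }R\ge h/\delta\text{ and }\operatorname{dist}(u,v)\le R.\tag{8}$$

First let $R\le\operatorname{dist}(u,v)<2R$ with $R=2^iR_0$. Then (c) and (8) give
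$$\ell_v(x)-\ell_u(x)\le(-40+27\sqrt2)\,t\sqrt{\delta Rh}\le-t\sqrt{\delta R_0h}\le-L.$$
We discard these terms.

The remaining terms have $\operatorname{dist}(u,v)<R_0$. After division by $e^{\ell_u(x)}$, each equals $\alpha_ve^{t(v-u)\cdot(x-z)}$ with $|\alpha_v|\le1$.

- If $t\ge1$, this function depends on at most $5\delta R_0\le20L^2/h\le D_h$ free coordinates. So on $Q$ it is a polynomial of degree at most $D_h$.
- If $t<1$, its exponent is at most $27(L+th)\le54L$ in absolute value, by (8). By (T), a polynomial of degree $D_h$ approximates it within $e^{-L}$ at all typical points.

Each term contributes an error of at most $e^{-L}$, which proves (6). □

To obtain the optimal dependence on the noise rate, we use nested subcubes. Let $x,x'$ be uniform in $X$ and let $\xi_1,\dots,\xi_d$ be uniform in $[0,1]$, all independent. Denote by $Q_\delta$ the subcube through $x$ with free set $\{j:\xi_j\le\delta\}$.

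Let $\mathcal F_\delta$ be the $\sigma$-field generated by this free set and by the values $\xi_j,x_j$ outside it. Given $\mathcal F_\delta$, the point $x$ is uniform in $Q_\delta$, and the labels $\xi_j$ of the free coordinates are independent and uniform in $[0,\delta]$.

For $\alpha\in[1/d,1]$, let $\delta^*$ be the largest number $\delta=2^{-i}\in[\alpha,1]$ for which $Q_\delta$ is regular, if there is one. The event $\{\delta^*=\delta\}$ belongs to $\mathcal F_\delta$. We fix one model for each regular subcube and write $(u,q)$ for the model on $Q_{\delta^*}$.

**Lemma 4.2.** *Suppose that an event $E$ satisfies $\Pr(E\mid\mathcal F_\delta)\le p_1/\sqrt\delta+p_2$ on $\{\delta^*=\delta\}$ for each such $\delta$. Then*
$$\Pr(E)\le Ch^2(\sqrt\alpha+p_1\ln d)\ln d+p_2.$$

**Proof.** Put $A:=Ch^2\ln d$. If $\delta^*=\delta<1$, then $Q_{2\delta}$ is not regular. So Proposition 4.1 gives $\Pr(\delta^*=\delta)\le A\sqrt\delta$, and this is trivial for $\delta=1$. Likewise, $\delta^*$ fails to exist with probability at most $A\sqrt\alpha$. Sum over the at most $1+\log_2d$ values of $\delta$. □

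**Theorem 4.3.** *For every Gaussian kernel network $F$ with $n$ units, every $h\ge\ln(3nd)$ and every $\varepsilon\in[1/d,1]$,*
$$\mathrm{NS}_\varepsilon(\operatorname{sgn}F)\le Ch^3(\ln d)^4\sqrt\varepsilon+2\Pr\big(\kappa_F(x)>e^h\big).$$

**Proof.** Take $\alpha:=\varepsilon$. Let $y_j:=x'_j$ if $\xi_j\le\varepsilon$, and $y_j:=x_j$ otherwise. Given $\mathcal F_\delta$, the point $y$ arises from $x$ by resampling at rate $\varepsilon/\delta$ inside $Q_\delta$.

At a point where (6) holds and the signs of $F$ and $q$ differ, we have $|F|\le\omega^he^{\ell_u}$, so $\kappa_F>e^h$. Let $E$ be the event that $\operatorname{sgn}F(x)\ne\operatorname{sgn}F(y)$ and $\kappa_F(x),\kappa_F(y)\le e^h$. By (3), on $\{\delta^*=\delta\}$,
$$\Pr(E\mid\mathcal F_\delta)\le8D_h\sqrt{\varepsilon/\delta}+2e^{-h}.$$
The statement follows from Lemma 4.2. □

Note that a tiny perturbation removes the second term for any network. Multiply the coefficients $c_u$ by independent factors uniform in $[1-2^{-B},1+2^{-B}]$. Conditioning on all factors except that of the largest term shows that, for each $x$, the new condition number exceeds $e^h$ with probability at most $2^{B+1}e^{k-h}$. Taking $h=B+2k$, we see that the perturbed classifier has expected noise sensitivity at most $C(B+k)^3(\ln d)^4\sqrt\varepsilon$.

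## 5. Networks with arbitrary output weights

This section removes the condition number for separated centers. A polynomial of low degree can vanish on most of the cube, so (6) alone does not determine the sign of $F$. We show that severe cancellation is rare, using difference operators that annihilate all terms but one, as in Prony's method.

Let $F$ be $r$-separated. Put $m_0:=\lceil C_1k\rceil$ with $C_1$ sufficiently large, and assume $r\ge8m_0$. For each scale $R=r,2r,4r,\dots$ not exceeding $d$, take $m_0$ intervals of length $1/R$. Place all of them disjointly in $[0,2m_0/r]$ and call them $I_1,\dots,I_m$. Then
$$m\le Ck\ln d,\qquad\sum_{i=1}^m\sqrt{|I_i|}\le\frac{4m_0}{\sqrt r}.\tag{9}$$
Throughout this section $h:=2m$.

Let $B_i:=\{j:\xi_j\in I_i\}$, and let $\eta_i$ be the vector equal to $x'-x$ on $B_i$ and to zero elsewhere. For $S\subset\{1,\dots,m\}$ put $x^S:=x+\sum_{i\in S}\eta_i$. Let $\mathcal K$ be the event that for every ordered pair of distinct $u,v\in U$ there is an $i$ with $(v-u)\cdot\eta_i=-4$.

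**Proposition 5.1.** (i) $\Pr(\mathcal K)\ge1-1/d$.

(ii) *Let $4m_0/r\le\delta\le1$. If $(u,q)$ is an $(h,D)$-model on $Q_\delta$, determined by $Q_\delta$, then*
$$\Pr\big(\mathcal K\text{ and }\operatorname{sgn}F(x)\ne\operatorname{sgn}q(x)\mid\mathcal F_\delta\big)\le\frac{CDk}{\sqrt{r\delta}}+\frac1d.$$

**Proof.** (i) Fix $u\ne v$, put $N:=\operatorname{dist}(u,v)$, and take the scale with $R\le N<2R$. For the $m_0$ intervals of this scale in turn, reveal which of the $N$ differing coordinates fall in the interval, together with their values in $x$ and $x'$.

These intervals have total length at most $1/8$. So at each step an unused coordinate falls in the current interval with probability between $1/R$ and $8/(7R)$. While at least $N/2$ coordinates are unused, exactly two of them do so with probability at least $c$.

Given this, $(v-u)\cdot\eta_i=-4$ with probability at least $1/16$. Indeed, the nonzero numbers $|v_j-u_j|$ are either all equal to $2$ or all equal to $1$, and $x'_j-x_j$ takes each of the values $0,\pm2$ with probability at least $1/4$.

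By Hoeffding's inequality, more than $N/2$ coordinates get used with probability at most $e^{-N/4}\le e^{-2m_0}$. Thus the pair fails with probability at most $(1-c/16)^{m_0}+e^{-2m_0}\le e^{-3k}$. A union bound proves (i).

(ii) Put $\varphi:=Fe^{-\ell_u}$. By (7),
$$\sum_S(-e^{-4t})^{m-|S|}\varphi(x^S)=\sum_{v}\frac{c_v}{|c_u|}e^{t(v-u)\cdot x}\prod_{i=1}^m\big(e^{t(v-u)\cdot\eta_i}-e^{-4t}\big).$$
On $\mathcal K$ only the term $v=u$ survives. As $1-e^{-4t}\ge2\omega$, we get
$$\max_S|\varphi(x^S)|\ge2^{-m}(1-e^{-4t})^m\ge\omega^m.\tag{10}$$

Given $\mathcal F_\delta$, every $x^S$ is uniform in $Q_\delta$. So (6) holds at all these points, except with probability $2^me^{-h}\le1/d$. Assume that it does, that $\mathcal K$ holds, and that the signs of $F(x)$ and $q(x)$ differ. Define
$$H_i:=\sum_{S\subset\{1,\dots,i\}}q(x^S)^2,\qquad\theta:=\omega^{2h}.$$
By (6), $H_0\le\theta$. If $H_m\le2^m\theta$, then $|\varphi(x^S)|\le(2^{m/2}+1)\omega^{2m}<\omega^m$ for all $S$, contradicting (10). Hence for some $i$,
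$$H_{i-1}\le2^{i-1}\theta\quad\text{and}\quad H_i>2^i\theta.\tag{11}$$

We now bound the probability of (11) for a fixed $i$. Condition only on $\mathcal F_\delta$, on $B_1,\dots,B_{i-1}$, and on the values of $x,x'$ in these sets. Then $H_{i-1}=P(x)$ for a fixed polynomial $P$ of degree at most $2D$ in the remaining free coordinates, and
$$H_i=P(x)+P(x^{\{i\}}).$$
Those coordinates are uniform. Each belongs to $B_i$ independently with probability at most $2|I_i|/\delta$, because the intervals have total length at most $\delta/2$.

Under (11), the polynomial $2^{i-1}\theta-P$ has different signs at $x$ and $x^{\{i\}}$. By (3), this has probability at most $16D\sqrt{2|I_i|/\delta}$. Summing over $i$ and using (9) completes the proof. □

**Theorem 5.2.** *Let $F$ be an $r$-separated Gaussian kernel network with $n$ units, any width, and any real weights and bias. Put $k=\ln(3nd)$. Then for every $\varepsilon\in(0,1]$,*
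$$\mathrm{NS}_\varepsilon(\operatorname{sgn}F)\le C(\ln d)^7\Big(k^3\sqrt\varepsilon+\frac{k^4}{\sqrt r}\Big).$$

**Proof.** For $r<8m_0$ the bound is trivial. Otherwise take $\alpha:=\max\{\varepsilon,4m_0/r\}$, and define $y$ as in the proof of Theorem 4.3. Consider the events

- $E_1$: either $\delta^*$ does not exist, or $\operatorname{sgn}q(x)\ne\operatorname{sgn}q(y)$;
- $E_2$: $\delta^*$ exists, $\mathcal K$ holds, and $\operatorname{sgn}F(x)\ne\operatorname{sgn}q(x)$.

Given $\mathcal F_\delta$, both $x$ and $y$ are uniform in $Q_\delta$. So by Proposition 5.1(i),
$$\mathrm{NS}_\varepsilon(\operatorname{sgn}F)\le\Pr(E_1)+2\Pr(E_2)+2/d.$$
By (3), Lemma 4.2 applies to $E_1$ with $p_1=8D_h\sqrt\varepsilon$ and $p_2=0$. By Proposition 5.1(ii), it applies to $E_2$ with $p_1=CD_hk/\sqrt r$ and $p_2=1/d$. The total is at most $Ch^3(\ln d)^4(\sqrt\varepsilon+k/\sqrt r)$. Finally, $h\le Ck\ln d$. □

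When the separation is proportional to $d$, a single polynomial describes the classifier on most of the cube.

**Theorem 5.3.** *Let $F$ be $d/4$-separated and let $\eta\in(0,1)$. There is a polynomial $q$ of degree at most $D:=Ck(\ln d+1/\eta)$ such that*
$$\Pr\big(\operatorname{sgn}F(x)\ne\operatorname{sgn}q(x)\big)\le\eta+C'kD/\sqrt d,$$
*where $C'$ is an absolute constant.*

**Proof.** Here $r=d/4$ and $h=6m_0\le Ck$. Put $t_0:=C_2\sqrt{k/d}/\eta$ with $C_2$ sufficiently large. We may assume $t_0\le1$ and $r\ge8m_0$, since otherwise the bound is trivial.

Let $t\le t_0$, and choose $u$ maximizing $|c_u|$. If $t<d^{-3}$, the first paragraph of the proof of Proposition 4.1 provides an $(h,D)$-model on $X$. Otherwise, on all but a fraction $e^{-h}$ of $X$, all exponents in (7) are at most $6t_0\sqrt{hd}\le Ck/\eta$ in absolute value. Then (T) with $L=3h\ln d+h$ provides such a model. Proposition 5.1 with $\delta=1$ gives the statement, even without the term $\eta$.

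Let $t>t_0$. The function $F_0:=\sum_u\operatorname{sgn}(c_u)e^{t_0\ell_u/t}$ has the form (1) with parameter $t_0$. Let $\nu_x$ be proportional to the absolute values of its terms. By Lemma 3.1(i),
$$\Pr(u\ne v)\le\frac4d\cdot\frac{C\sqrt{dk}}{t_0}\le\frac\eta2.$$
So $\max_u\nu_x(u)>1/2$ for all but a fraction $\eta$ of the points $x$. At these points one term of $F_0$ outweighs all the others together. As $t/t_0>1$, the same is true of the corresponding term of $F$, and hence $\operatorname{sgn}F(x)=\operatorname{sgn}F_0(x)$. Apply the first case to $F_0$. □

The next proposition shows that the degree in Theorem 5.3 is optimal up to powers of $\ln d$.

**Proposition 5.4.** *Let $1\le D\le d$, $N:=\sum_{i\le D}\binom di$, and $n:=2^{D+3}N$. Choose $n$ centers independently and uniformly. With probability at least $1-e^{-N}-n^2e^{-d/8}$, they are $d/4$-separated, and the sign of every polynomial of degree at most $D$ is the sign of a network with these centers.*

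**Proof.** By Hoeffding's inequality, separation fails with probability at most $n^2e^{-d/8}$.

Write $p_S(u):=\prod_{j\in S}u_j$. A nonzero multilinear polynomial of degree at most $D$ is nonzero on at least a fraction $2^{-D}$ of $X$. So each new center increases the rank of the vectors $(p_S(u))_{|S|\le D}$ with probability at least $2^{-D}$, until the rank is $N$. By the Chernoff bound, this rank is reached except with probability $e^{-N}$. Then for each $|S|\le D$ there are coefficients $c^S_u$ with
$$\sum_uc^S_u\,p_{S'}(u)=\mathbf 1_{S=S'}\quad\text{for all }|S'|\le D.$$

Let $q=\sum_{|S|\le D}q_Sp_S$. After adding a small positive constant, we may assume that $q$ has no zeros on $X$. Put $\tau:=\tanh t$ and $c_u:=\sum_S\tau^{-|S|}q_Sc^S_u$. Since
$$e^{t\,u\cdot x}=(\cosh t)^d\sum_S\tau^{|S|}p_S(u)p_S(x),$$
the function $F/(\cosh t)^d$ tends to $q$ as $t\to0$. □

## 6. Lower bounds for highly varying functions

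We now translate the sensitivity bounds into bounds on model complexity. The first corollary applies to every function of large average sensitivity.

**Corollary 6.1.** *Let $\mathrm I(f)\ge K\sqrt d$, and let $f=\operatorname{sgn}F$ for a Gaussian kernel network $F$ with $n$ units.*

(i) *For arbitrary centers,*
$$\max\Big\{3nd,\ \max_x\kappa_F(x)\Big\}\ge\exp\big(cK^{1/3}/\ln^2d\big).$$

(ii) *If $F$ is $d/4$-separated, then, whatever the weights,*
$$3nd\ge\exp\big(cK^{1/4}/\ln^2d\big).$$

**Proof.** Combine (2) with Theorems 4.3 and 5.2 at $\varepsilon=1/d$. For (i), take $e^h$ equal to the left-hand side, if it is finite. □

The threshold $\sqrt d$ cannot be lowered. For odd $d$, two units with opposite centers and opposite weights compute the majority function, whose average sensitivity has order $\sqrt d$.

The second corollary concerns approximation only slightly better than random guessing.

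**Corollary 6.2.** *Let $F$ be $r$-separated. For every $f:X\to\{-1,1\}$ and every $\varepsilon\in(0,1]$,*
$$\Pr(f\ne\operatorname{sgn}F)\ge\frac12-\frac12\sqrt{1-2\,\mathrm{NS}_\varepsilon(f)}-C(\ln d)^7\Big(k^3\sqrt\varepsilon+\frac{k^4}{\sqrt r}\Big).$$
*For arbitrary centers and $\varepsilon\ge1/d$, the same holds with the last term replaced by the bound of Theorem 4.3.*

**Proof.** Let $g:=\operatorname{sgn}F$ and $Tf(x):=\mathbb E[f(y)\mid x]$. The operator $T$ is self-adjoint with spectrum in $[0,1]$. So
$$\mathbb E(Tf)^2\le\mathbb E[f\,Tf]=1-2\,\mathrm{NS}_\varepsilon(f).$$
Also $\mathbb E|g-Tg|=2\,\mathrm{NS}_\varepsilon(g)$. Therefore
$$\mathbb E[fg]=\mathbb E[g\,Tf]+\mathbb E[f(g-Tg)]\le\sqrt{1-2\,\mathrm{NS}_\varepsilon(f)}+2\,\mathrm{NS}_\varepsilon(g).$$
Apply Theorem 5.2 or Theorem 4.3. □

For example, a generalized parity of $s\ge2$ coordinates has $1-2\,\mathrm{NS}_\varepsilon=(1-\varepsilon)^s$. Take $\varepsilon=(\ln s)/s$. If $s,r\ge(\ln d)^{24}$, every $r$-separated network of polynomial size errs on at least a fraction $1/2-o(1)$ of the cube.

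The bounds also separate Gaussian kernel networks from deep perceptron networks on a monotone function. For $d=3^p$, the recursive majority of three is computed by $(d-1)/2$ perceptrons in $p$ layers. Its noise sensitivity was studied in [18].

**Corollary 6.3.** *Let $f$ be the recursive majority, and let $F$ have at most $\exp(d^{1/40})$ units. Suppose that $F$ is $d^{1/4}$-separated, or that $\kappa_F\le\exp(d^{1/40})$ on $X$. Then*
$$\Pr(f\ne\operatorname{sgn}F)\ge\tfrac12-Cd^{-c}.$$

**Proof.** Take $\varepsilon=d^{-1/4}$. Each layer maps the correlation $\rho$ between corresponding bits to $\rho'=(3\rho+\rho^3)/4$, and
$$1-\rho'=(1-\rho)(4+\rho+\rho^2)/4.$$
While $\rho\ge0.9$, the quantity $1-\rho$ grows by a factor of at least $1.42$ per layer. Since $1.42^{0.8}>3^{1/4}$, we have $\rho<0.9$ after $\lceil0.8p\rceil$ layers. Each further layer multiplies $\rho$ by at most $0.96$. Hence $1-2\,\mathrm{NS}_\varepsilon(f)\le Cd^{-c}$, and Corollary 6.2 applies. □

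## 7. Discussion

The variation of a Gaussian kernel classifier can exceed that of a single perceptron only by a factor polylogarithmic in the size of the network. We proved this uniformly in the width, for arbitrary centers at polylogarithmic precision and for well-separated centers at any precision. Under either hypothesis, the amount of variation alone forces a large number of units, as suggested in [1].

For $d/4$-separated centers, Theorem 5.3 and Proposition 5.4 give a characterization. Up to powers of $\ln d$ and a small change of the error, the logarithm of the number of units needed to approximate a classifier equals the degree needed to approximate it by the sign of a polynomial. This holds while that degree is below $d^{1/4}/\mathrm{polylog}(d)$.

The restriction of the centers to the cube is essential, since $d+1$ units centered on its diagonal can compute the sign of parity (see [2, Section 4]).

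Two questions remain open. First, our bounds say nothing about networks that have both very close centers and exponentially large condition numbers. We conjecture that $\mathrm{NS}_\varepsilon(\operatorname{sgn}F)\le\sqrt\varepsilon\,\mathrm{polylog}(nd)$ holds for them as well, but we have not proved it. Second, the powers of $h$ and $k$ in Theorems 4.3 and 5.2 are probably not optimal. Theorem 5.3 and Proposition 5.4 suggest that the correct power is one.
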